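# Local Maxima of the MAX-CUT Distance Relaxation on Closed Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxation of weighted MAX-CUT that places the vertices of a graph on a closed Riemannian manifold and maximizes the weighted sum of their geodesic distances. Khuzani and Li proposed this relaxation on an arbitrary manifold, with spheres and rotation groups as their examples. We determine the manifolds on which it is free of spurious local maxima. On a round sphere of any dimension, and for generic real weights, the local maxima are exactly the maximum cuts. On every other closed manifold, however close to a round sphere, spurious local maxima occur for an open set of real weights. On the rotation groups $\mathrm{SO}(r)$, $r\ge3$, they occur for an open set of positive weights. We also treat nongeneric weights. On spheres of dimension at least two, every local maximum captures half of the total weight, and the resulting approximation ratio $1/2$ is sharp. On the circle no positive ratio holds.

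## 1. Introduction

Nonconvex relaxations of combinatorial problems are usually solved by local methods, so their value depends on the quality of their local optima. For MAX-CUT, Khuzani and Li [1] proposed a family of such relaxations, one for each Riemannian manifold $\mathcal M$ of finite diameter:

$$
\max_{\sigma\in\mathcal M^n}\;F_\omega(\sigma)\doteq\sum_{i<j}\omega_{ij}\,\frac{d(\sigma_i,\sigma_j)}{\operatorname{diam}(\mathcal M)} .\tag{1.1}
$$

Here $\omega_{ij}$ are the edge weights and $d$ is the geodesic distance. On a sphere, (1.1) is the nonlinear formulation of MAX-CUT due to Goemans and Williamson [2]. Primal-dual algorithms that search for local maxima of (1.1) on spheres and on rotation groups are given in [1], without a guarantee for these maxima.

The freedom to choose $\mathcal M$ raises a question: *on which manifolds is every local maximum of (1.1) global?* We show that, for generic real weights, the closed manifolds with this property are exactly the round spheres.

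Both directions come from the maps of $\mathcal M$ that send shortest paths to shortest paths. A sphere has many such maps, induced by the general linear group. They preserve $F_\omega$ on average and can collapse any configuration to a cut. On any other manifold, such a map is an isometry once it is near the identity. This rigidity holds a suitable finite configuration in place.

### 1.1. Contributions

First, we describe the local maxima on the sphere $\mathrm S^m$ for every $m\ge1$ (Theorem 3.1). Rounding a local maximum never changes its value, and all superlevel sets are connected. If distinct cuts have distinct weights, the only local maxima are the maximum cuts. No relation between $m$ and $n$ is needed.

Next, we determine the effect of ties between cuts, which occur for instance in unweighted graphs (Theorem 3.2). The worst approximation ratio of a local maximum is exactly $1/2$ for $m\ge2$, and it is $0$ for $m=1$.

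Our main result is the converse (Theorem 3.3). Every closed manifold other than a round sphere has spurious local maxima that persist under perturbation of the weights. We assume nothing about curvature, symmetry or topology. This theorem allows weights of both signs.

Lastly, for the rotation groups considered in [1], we construct spurious local maxima with positive weights on explicit small graphs (Theorem 4.3).

### 1.2. Previous Works

The closest results belong to three lines of work.

- *Inner product relaxations.* Replacing the spherical distance by $1-\langle\sigma_i,\sigma_j\rangle$ gives the Burer–Monteiro form of the semidefinite relaxation. For almost all weights it has no spurious local maxima once the dimension is about $\sqrt{2n}$ [3], and this dimension is essentially necessary [4]. In lower dimensions there are approximation guarantees [5, 6]. These results compare local maxima with the semidefinite optimum, and they do not apply to the nonsmooth objective (1.1).

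- *The distance relaxation on the circle.* On $\mathrm S^1$ the objective is piecewise linear. Steinerberger [7] used this to deform a configuration to a cut without loss. Erementchouk, Shukla and Mazumder [8] studied the same objective as an Ising machine. They showed that its critical points round without loss, that terminal states are cuts for generic weights, and that suboptimal cuts are not local maxima. The case $m=1$ of Theorem 3.1 is thus essentially contained in [8], and Lemma 5.2 is their observation. Piecewise linearity fails for $m\ge2$.

- *Projective transformations.* Matveev [9, 10] and Zeghib [11] proved rigidity theorems for diffeomorphisms that preserve unparametrized geodesics. We use the version in [10]. Differentiability of such transformations was studied by Brickell [12]. Our maps are not assumed injective or continuous, so we prove the regularity that we need.

We know of no earlier description of the local maxima of (1.1) in dimension at least two.

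Section 2 collects background. Section 3 states the main results, and Section 4 applies them to the settings of [1]. Section 5 contains the proofs, with three technical lemmas postponed to the appendices. Section 6 discusses what remains open.

## 2. Preliminaries

### 2.1. Shortest paths

Throughout, $\mathcal M$ is a smooth connected Riemannian manifold of dimension $m\ge1$. It is closed, that is, compact without boundary. Its injectivity radius is $i(\mathcal M)$, and its compact group of isometries is $\operatorname{Iso}(\mathcal M)$. We call $\mathcal M$ *round* if it is isometric to a Euclidean sphere of some radius. This is automatic for $m=1$.

**Definition 2.1.** Write $[x,y,z]$ if $d(x,y)+d(y,z)=d(x,z)$. For $X\subseteq\mathcal M$, let $\mathcal B_X$ be the set of all maps $\varphi:X\to\mathcal M$ such that

$$[x,y,z]\ \Longrightarrow\ [\varphi(x),\varphi(y),\varphi(z)]\qquad\text{for all }x,y,z\in X .$$

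We give $\mathcal B_X$ the topology of pointwise convergence and put $\mathcal B\doteq\mathcal B_{\mathcal M}$.

The space $\mathcal B$ is compact by Tychonoff's theorem. It contains the isometries and the constant maps. If $x_0,\dots,x_k$ lie in this order on a shortest path and $\varphi\in\mathcal B$, induction gives

$$\sum_{j=1}^k d(\varphi(x_{j-1}),\varphi(x_j))=d(\varphi(x_0),\varphi(x_k)).$$

Hence a homeomorphism in $\mathcal B$ sends shortest paths to shortest paths.

### 2.2. Projective and monotone maps

A diffeomorphism of $\mathcal M$ is *projective* if it preserves unparametrized geodesics. It is *affine* if it preserves the Levi-Civita connection.

**Theorem 2.2** (Matveev [10, Thm. 1], sharpening [11]). *Let $m\ge2$, and suppose that $\mathcal M$ does not have constant positive curvature. Then either $\operatorname{Iso}(\mathcal M)$ has index at most two in the projective group, or every projective transformation is affine.*

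The affine transformations form a Lie group, whose topology is that of convergence of the value and the differential at a point. By Yano's theorem, its identity component consists of isometries when $\mathcal M$ is closed. See [13, Ch. II] and [14, Ch. VI].

Let $\Omega\subseteq\mathbb R^m$ be a convex domain and let $\eta>0$. A map $\varphi:\Omega\to\mathbb R^m$ is *$\eta$-monotone* if

$$\langle\varphi(b)-\varphi(a),\,b-a\rangle\ge\eta\,\|\varphi(b)-\varphi(a)\|\,\|b-a\|\qquad\text{for all }a,b\in\Omega .$$

**Theorem 2.3** (Kovalev [15]; see [16, Thm. 1.3]). *Let $m\ge2$. A nonconstant $\eta$-monotone map is quasisymmetric on every closed ball $B$ with $2B\subset\Omega$.*

We need only the standard consequences of quasisymmetry. In the interior of $B$ the map is continuous and injective, and almost everywhere it has an invertible differential [17, §§32–34].

### 2.3. Traps

Local maxima are not required to be strict. A local maximum is *spurious* if it is not global.

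**Definition 2.4.** Let $f$ be continuous on a compact metric space $K$. A nonempty open set $U\subset K$ is a *trap* for $f$ if

$$\max_{\partial U}f<\max_{\overline U}f<\max_Kf ,\qquad\text{where }\max_\emptyset f\doteq-\infty .$$

A maximizer of $f$ over $\overline U$ is then a spurious local maximum, and the superlevel set at its height is disconnected. A trap remains a trap under uniformly small perturbations of $f$. A nonempty set that is both open and closed, and that contains no global maximizer, is a trap.

**Lemma 2.5.** *Let $f,g$ be continuous on $K$, and let $Z$ be the set of maximizers of $g$. If $f|_Z$ has a trap in $Z$, then $g+\varepsilon f$ has a trap in $K$ for all small $\varepsilon>0$.*

The proof is in Appendix A. The lemma is a form of Kuiper's top-set argument from the theory of tight maps, where connectedness of superlevel sets is called the two-piece property [18].

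## 3. Problem Statement and Main Results

### 3.1. Distance Relaxation

**Problem 1.** Determine the closed manifolds $\mathcal M$ on which, for every $n$ and for generic $\omega\in\mathbb R^{\binom n2}$, the function $F_\omega$ has no spurious local maximum.

We represent a cut by $x\in\{\pm1\}^n$. Its weight is

$$\operatorname{cut}_\omega(x)\doteq\tfrac12\sum_{i<j}\omega_{ij}(1-x_ix_j).$$

The following genericity condition is imposed only where it is mentioned. It holds outside finitely many hyperplanes.

**Assumption 1.** If $y\ne\pm x$, then $\operatorname{cut}_\omega(y)\ne\operatorname{cut}_\omega(x)$.

*Notation.* We write $\mathrm S^m$ for the unit sphere of $\mathbb R^{m+1}$. The *cut configurations* of $x$ are the points $(x_1u,\dots,x_nu)$ with $u\in\mathrm S^m$. At these points $F_\omega=\operatorname{cut}_\omega(x)$. Given $\sigma\in(\mathrm S^m)^n$ and a vector $u$ orthogonal to none of the $\sigma_i$, we put

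$$x(\sigma,u)\doteq(\operatorname{sign}\langle u,\sigma_i\rangle)_{i=1}^n .$$

This is hyperplane rounding, which on the sphere agrees with the distance rounding of [1].

### 3.2. Local Maxima on Round Spheres

**Theorem 3.1** (Benign landscape). *Let $\mathcal M=\mathrm S^m$ with $m\ge1$, and let $\omega\in\mathbb R^{\binom n2}$.*

(a) *If $\sigma$ is a local maximum, then $\operatorname{cut}_\omega(x(\sigma,u))=F_\omega(\sigma)$ for every $u$ orthogonal to none of the $\sigma_i$.*

(b) *Every nonempty superlevel set $\{F_\omega\ge c\}$ is connected.*

(c) *Under Assumption 1, the local maxima are exactly the cut configurations of the maximum cut, and they are global.*

(d) *For almost every $\omega$, the following holds at every $\sigma$ that is not a cut configuration. Let $\mathcal N$ be the manifold of configurations satisfying exactly the same relations $\sigma_i=\sigma_j$ and $\sigma_i=-\sigma_j$ as $\sigma$. Then the smooth function $F_\omega|_{\mathcal N}$ has at $\sigma$ either a nonzero gradient or a Hessian with a positive eigenvalue.*

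Part (d) is a strict saddle property: away from the cuts, two derivatives suffice to find an improvement.

Assumption 1 cannot be dropped from (c), since ties can create plateaus of spurious local maxima. The next theorem determines how low these plateaus can be.

**Theorem 3.2** (Arbitrary weights). *Let $\mathcal M=\mathrm S^m$ with $m\ge2$. For all real weights, every local maximum $\sigma$ satisfies*

$$F_\omega(\sigma)\ge\frac12\sum_{i<j}\omega_{ij}.$$

*The infimum of $F_\omega(\sigma)/\max_x\operatorname{cut}_\omega(x)$ over all $n$, all nonzero nonnegative weights and all local maxima equals $1/2$. For $m=1$ this infimum equals $0$. Both values are approached by unweighted graphs.*

By Theorem 3.1(a), the lower bound holds for every rounding of $\sigma$, and not only in expectation.

### 3.3. Local Maxima on General Manifolds

**Theorem 3.3** (Rigidity). *Suppose that $\mathcal M$ is not round. For every sufficiently large $n$ there is a nonempty open set of weights $\omega\in\mathbb R^{\binom n2}$ for which $F_\omega$ has a trap.*

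Theorems 3.1 and 3.3 together solve Problem 1.

**Corollary 3.4.** *For a closed connected Riemannian manifold $\mathcal M$, the following are equivalent.*

1. *$\mathcal M$ is round.*
2. *For every $n$ and every real $\omega$ satisfying Assumption 1, $F_\omega$ has no spurious local maximum.*
3. *For every $n$ and a dense set of real $\omega$, $F_\omega$ has no spurious local maximum.*
4. *For every $n$ and every real $\omega$, all nonempty superlevel sets of $F_\omega$ are connected.*

Two consequences are worth noting. First, curvature pinching does not suffice, since an ellipsoid of arbitrarily small positive eccentricity has traps. Second, even constant positive curvature does not suffice, since real projective spaces and lens spaces have traps.

## 4. Applications

### 4.1. Weighted MAX-CUT under Graph Constraints

In [1], a set $\tilde E$ of edges is required to cross the cut. On the sphere, this is the constraint $\sigma_k=-\sigma_l$ for $(k,l)\in\tilde E$.

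Fix an admissible cut $s$, and let $a(i)$ be the component of vertex $i$ in the graph with edge set $\tilde E$. The feasible configurations are $\sigma_i=s_i\tau_{a(i)}$, with $\tau$ unconstrained. Since $d(-p,q)=\pi-d(p,q)$, we have

$$F_\omega(\sigma)=\operatorname{cut}_\omega(s)+F_{\omega'}(\tau),\qquad \omega'_{ab}\doteq\sum_{a(i)=a,\ a(j)=b}\omega_{ij}s_is_j .$$

Weights of both signs thus arise even when $\omega\ge0$. The cuts for $\omega'$ correspond to the admissible cuts for $\omega$, so Assumption 1 passes to $\omega'$. Theorem 3.1 now gives the following.

**Corollary 4.1.** *Suppose that Assumption 1 holds and that an admissible cut exists. The local maxima of the constrained problem on $\mathrm S^m$ are exactly the cut configurations of the heaviest admissible cut.*

### 4.2. Complexity of Local Search

Theorem 3.1 does not yield an efficient algorithm. It places the difficulty of MAX-CUT at the cut configurations, where $F_\omega$ is not differentiable.

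Given integer weights, add $2^{-i}$ to $\omega_{in}$ for each $i<n$. The fractional part of the new weight of a cut determines the cut up to sign. Hence Assumption 1 holds, and the new maximum cut is also maximal for the old weights. If each $\sigma_i$ is at distance less than $\pi/4$ from the corresponding point of a local maximum, the signs of $\langle\sigma_i,\sigma_n\rangle$ reveal this cut.

**Corollary 4.2.** *For every $m\ge1$, it is NP-hard to find a configuration on $\mathrm S^m$ at distance less than $\pi/4$, in each coordinate, from some local maximum of $F_\omega$.*

### 4.3. Distance Relaxation on the Rotation Group

On rotation groups, negative weights are not needed, and the number of vertices is explicit.

**Theorem 4.3.** *Let $\mathcal M=\mathrm{SO}(r)$, $r\ge3$, with the metric $\langle X,Y\rangle=\operatorname{Tr}(X^TY)$. For every $n\ge r+10$ there is a nonempty open set of positive weights for which $F_\omega$ has a trap.*

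Thus the two families of manifolds used in [1] already behave differently for ordinary weighted graphs. Thirteen vertices suffice on $\mathrm{SO}(3)$.

## 5. Proofs

We abbreviate $F=F_\omega$ and $\operatorname{cut}=\operatorname{cut}_\omega$.

### 5.1. Proof of Theorem 3.1 (Round Spheres)

If the direction of $u$ is uniformly distributed, then $u^\perp$ separates $p$ from $q$ with probability $d(p,q)/\pi$ [2]. Therefore

$$F(\sigma)=\mathbb E_u\operatorname{cut}(x(\sigma,u))\le\max_x\operatorname{cut}(x).\tag{5.1}$$

For $A\in\mathrm{GL}(m+1)$, let $A\cdot\sigma\doteq(A\sigma_i/\|A\sigma_i\|)_{i=1}^n$. The next lemma is an instance of the mean value property of Poisson integrals on a symmetric space [19].

**Lemma 5.1.** *If $O$ is Haar distributed on $\mathrm O(m+1)$, then $\mathbb E_O\,F(O^TAO\cdot\sigma)=F(\sigma)$.*

*Proof.* By rotation invariance, $F(O^TAO\cdot\sigma)=F(AO\cdot\sigma)$. Moreover, $x(AO\cdot\sigma,u)=x(\sigma,O^TA^Tu)$. For each fixed $u$, the direction of $O^TA^Tu$ is uniform. Now apply (5.1). ∎

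**Lemma 5.2.** *For any cuts $x,y$, each cut configuration of $x$ is joined to one of $y$ by a path with $F(\sigma(t))=(1-t)\operatorname{cut}(x)+t\operatorname{cut}(y)$ for $t\in[0,1]$.*

*Proof.* Start from $(x_iu)_i$ and choose a unit vector $v\perp u$. Put $\sigma_i(t)=x_iu$ if $x_i=y_i$, and $\sigma_i(t)=x_i(u\cos\pi t+v\sin\pi t)$ otherwise. Each pairwise distance is $0$, $\pi$, $\pi t$ or $\pi(1-t)$. So $F(\sigma(t))$ is affine in $t$. ∎

*Part (a).* Put $\Phi(A)=F(A\cdot\sigma)$. Pairs with $\sigma_i=\pm\sigma_j$ contribute constants to $\Phi$, and all other pairs remain linearly independent. Hence $\Phi$ is real analytic on $\mathrm{GL}(m+1)$.

Since $\sigma$ is a local maximum, $\Phi\le\Phi(I)$ on a small operator-norm ball around $I$. This ball is invariant under orthogonal conjugation. For $A$ in the ball, the continuous function $O\mapsto\Phi(O^TAO)$ is thus at most $\Phi(I)$, and by Lemma 5.1 its mean is $\Phi(I)$. It is therefore constant, and $\Phi(A)=\Phi(I)$. By analyticity, $\Phi$ is constant on the identity component of $\mathrm{GL}(m+1)$.

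Normalize $\|u\|=1$ and take $A_t=uu^T+t(I-uu^T)$ for $t\in(0,1]$. As $t\downarrow0$, the configuration $A_t\cdot\sigma$ converges to a cut configuration of $x(\sigma,u)$. This proves (a). It also joins $\sigma$ to that cut configuration by a path on which $F$ is constant.

*Part (b).* Fix a maximum cut $x^*$. Its cut configurations form a connected set, which by (5.1) lies in every nonempty superlevel set. Suppose that $\{F\ge c\}$ is the disjoint union of nonempty compact sets $K_1,K_2$. A maximizer of $F$ over $K_j$ is a local maximum of $F$. By the preceding paragraph and Lemma 5.2, it is joined inside $\{F\ge c\}$ to a cut configuration of $x^*$. So $K_1$ and $K_2$ meet the same component, a contradiction.

*Part (c).* Let $\sigma$ be a local maximum. If $\sigma_i\ne\pm\sigma_j$ for some pair, then one rounding separates $i$ from $j$ and another does not. By (a) the two cuts have equal weight, contrary to Assumption 1. So $\sigma$ is a cut configuration, and by Lemma 5.2 its cut is maximal. The converse follows from (5.1).

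*Part (d).* Fix a pattern of relations $\sigma_i=\pm\sigma_j$ with $q$ classes, and a rank $k\ge2$. There are finitely many such choices. Let $\mathcal Y$ be the manifold of configurations in $\mathrm S^{k-1}$ that have this pattern and span $\mathbb R^k$. The group $\mathrm O(k)$ acts freely on $\mathcal Y$.

The vector of pairwise distances defines an immersion of $\mathcal Y/\mathrm O(k)$ into $\mathbb R^{\binom n2}$. Indeed, let the rows of $Y\in\mathbb R^{q\times k}$ represent the classes. If $\dot Y$ preserves all distances to first order, then $\dot YY^T+Y\dot Y^T=0$. Since $Y$ has rank $k$, this gives $\dot Y=YS$ with $S$ skew-symmetric.

Almost every linear function restricts to a Morse function on an immersed manifold [20, §1.7]. So for almost every $\omega$, the function $F$ is Morse on each quotient $\mathcal Y/\mathrm O(k)$.

Fix such an $\omega$ and suppose that (d) fails at $\sigma$. After a rotation, $\sigma\in\mathcal Y\subseteq\mathcal N$ for some $k\ge2$. The class of $\sigma$ is a nondegenerate critical point with negative semidefinite Hessian. It is therefore a strict local maximum on $\mathcal Y/\mathrm O(k)$.

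The action of $\mathrm{GL}(k)$ preserves $\mathcal Y$, so the proof of (a) shows that $F(A_t\cdot\sigma)$ is constant in $t$. By strictness, the distances in $A_t\cdot\sigma$ are constant for $t$ near $1$. By analyticity, they are constant on $(0,1]$. Letting $t\downarrow0$ shows that they all equal $0$ or $\pi$, which contradicts $k\ge2$. ∎

### 5.2. Proof of Theorem 3.2 (Arbitrary Weights)

Let $\sigma$ be a local maximum and put $\theta_{ij}=d(\sigma_i,\sigma_j)$. Let $E_0$ be the set of pairs with $\sigma_i=\pm\sigma_j$, and let $E_1$ be the set of all other pairs. For the lower bound it suffices to prove

$$\sum_{ij\in E_\ell}\omega_{ij}\Big(\theta_{ij}-\frac\pi2\Big)\ge0,\qquad\ell=0,1.\tag{5.2}$$

We test the optimality conditions in random directions, a method used for inner product relaxations in [5].

*Pairs in $E_0$.* For each line spanned by one of the $\sigma_i$, choose a unit vector $v$ on it and a unit vector $e\perp v$. For $\sigma_i$ on that line, write $\sigma_i=s_iv$ and put

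$$\sigma_i(t)=s_i\big(v\cos(t\xi_i)+e\sin(t\xi_i)\big),$$

where the $\xi_i$ are independent uniform signs. For $ij\in E_0$ and small $t>0$, we have $\theta_{ij}(t)=\theta_{ij}+t\,s_is_j|\xi_i-\xi_j|$. For $ij\in E_1$, the derivative $\theta_{ij}'(0)$ is linear in $\xi$ and has mean zero.

The right derivative of $F(\sigma(t))$ at $0$ is nonpositive. Taking its mean gives $\sum_{E_0}\omega_{ij}s_is_j\le0$. Since $\theta_{ij}-\pi/2=-s_is_j\pi/2$ on $E_0$, this is (5.2) for $\ell=0$.

*Pairs in $E_1$.* Consider

$$C(s)\doteq s-\sqrt{1-s^2}\,\arcsin s,\qquad C'(s)=\frac{s\arcsin s}{\sqrt{1-s^2}} .$$

The function $C$ is odd, and $C(1)=1$. The formula for $C'$ shows that its Taylor coefficients are nonnegative, so its series converges on $[-1,1]$. By the Schur product theorem, as in [21], the matrix with entries $C(\cos\theta_{ij})$ is positive semidefinite.

Let $Z_1,\dots,Z_n\in\mathbb R^{m+1}$ be centered jointly Gaussian vectors with $\mathbb E Z_iZ_j^T=C(\cos\theta_{ij})I$. Put

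$$X_i=Z_i-\langle Z_i,\sigma_i\rangle\sigma_i,\qquad\sigma_i(t)=\exp_{\sigma_i}(tX_i).$$

If $\sigma_i=\pm\sigma_j$, then $Z_i=\pm Z_j$ almost surely, with the same sign. The distances on $E_0$ therefore stay constant. Hence $F(\sigma(t))$ is smooth near $t=0$, and its second derivative at $0$ is nonpositive.

Fix $ij\in E_1$ and write $\theta=\theta_{ij}$. Differentiating $\cos\theta(t)=\langle\sigma_i(t),\sigma_j(t)\rangle$ twice at $0$ gives

$$\theta''\sin\theta=\big(\|X_i\|^2+\|X_j\|^2-\theta'^2\big)\cos\theta-2\langle X_i,X_j\rangle .$$

Let $a,b$ be the components of $X_i,X_j$ along the oriented great circle through $\sigma_i,\sigma_j$. Then $\theta'^2=(a-b)^2$, and these components contribute $ab\cos\theta$ to $\langle X_i,X_j\rangle$. They cancel, leaving

$$\theta''\sin\theta=\big(\|Z_i^\perp\|^2+\|Z_j^\perp\|^2\big)\cos\theta-2\langle Z_i^\perp,Z_j^\perp\rangle .$$

Here $\perp$ denotes projection onto the $(m-1)$-dimensional orthogonal complement of $\operatorname{span}(\sigma_i,\sigma_j)$. Consequently,

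$$\mathbb E\,\theta''=2(m-1)\,\frac{\cos\theta-C(\cos\theta)}{\sin\theta}=2(m-1)\Big(\frac\pi2-\theta\Big).$$

Since $m\ge2$, summing with the weights $\omega_{ij}$ gives (5.2) for $\ell=1$.

*Sharpness for $m\ge2$.* For nonnegative weights, no cut exceeds the total weight, so the ratio is at least $1/2$. Now take the complete bipartite graph with sides $\{a_i,a_i'\}_{i\le k}$ and $\{b_j,b_j'\}_{j\le k}$. Add the edges $a_ia_i'$ and $b_jb_j'$. The maximum cut is at least $4k^2$.

Identify vertices with their positions, and write $\tilde a_i=-a_i'$ and $\tilde b_j=-b_j'$. Then

$$\begin{aligned}\pi F={}&\pi(2k^2+2k)-\sum_id(a_i,\tilde a_i)-\sum_jd(b_j,\tilde b_j)\\&+\sum_{i,j}\big[d(a_i,b_j)-d(\tilde a_i,b_j)-d(a_i,\tilde b_j)+d(\tilde a_i,\tilde b_j)\big].\end{aligned}$$

Consider the configuration $a_i=\tilde a_i=p$ and $b_j=\tilde b_j=q$, where $p\perp q$. The distance is smooth near $(p,q)$. Hence, near this configuration, each bracket is $O\big(d(a_i,\tilde a_i)\,d(b_j,\tilde b_j)\big)$ and is dominated by the negative linear terms. The configuration is thus a local maximum of value $2k^2+2k$. Let $k\to\infty$.

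*The circle.* Place a cycle of even length $n\ge4$ at the vertices of a regular $n$-gon, in cyclic order. For all nearby configurations, the edge lengths sum to $2\pi$. This is a local maximum of value $2$, whereas the maximum cut is $n$. ∎

### 5.3. Proof of Theorem 3.3 (General Manifolds)

Since $\mathcal M$ is not round, $m\ge2$. We first separate the isometries from the rest of $\mathcal B$. We then transfer this separation to a finite set of points and convert it into weights.

Write $\Delta(\varphi)\doteq\sup_xd(\varphi(x),x)$. The next two lemmas are proved in Appendices B and C.

**Lemma 5.3.** *For every $\delta>0$, the set $\{\varphi\in\mathcal B:\Delta(\varphi)<\delta\}$ is a neighborhood of the identity in $\mathcal B$.*

**Lemma 5.4.** *If $m\ge2$, there is $\delta>0$ such that every $\varphi\in\mathcal B$ with $\Delta(\varphi)<\delta$ is a smooth projective diffeomorphism.*

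**Proposition 5.5.** *If $\mathcal M$ is not round, then $\operatorname{Iso}(\mathcal M)$ is open and closed in $\mathcal B$.*

*Proof.* The isometry group is compact, hence closed. Composition with an isometry is a homeomorphism of $\mathcal B$, so openness need only be checked at the identity. By Lemma 5.3, it suffices to show that every $\varphi\in\mathcal B$ with $\Delta(\varphi)$ small is an isometry. By Lemma 5.4, such a map is projective.

*Case 1: $\mathcal M$ does not have constant positive curvature.* Apply Theorem 2.2. In its first alternative, the projective maps that are not isometries form at most one coset of $\operatorname{Iso}(\mathcal M)$. This coset is compact in the uniform topology and omits the identity. So $\Delta$ is bounded away from zero on it, as required.

In the second alternative, consider affine maps $\varphi_k$ with $\Delta(\varphi_k)\to0$. Fix $v\in T_x\mathcal M$ with $\|v\|<i(\mathcal M)/2$. For large $k$, the geodesic $t\mapsto\varphi_k(\exp_xtv)$, $t\in[0,1]$, stays at distance less than $i(\mathcal M)$ from its starting point. Hence

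$$D\varphi_k(x)v=\log_{\varphi_k(x)}\varphi_k(\exp_xv)\longrightarrow v .$$

So $\varphi_k$ tends to the identity in the affine Lie group. By Yano's theorem, $\varphi_k$ is an isometry for large $k$.

*Case 2: $\mathcal M$ has constant positive curvature.* After scaling, $\mathcal M=\mathrm S^m/\Gamma$, where $\Gamma\subset\mathrm O(m+1)$ is a nontrivial finite group acting freely. There may now be many projective maps near the identity. We use the fact that $\varphi$ preserves *shortest* paths.

Let $\tilde\varphi$ be the lift of $\varphi$ that is close to the identity. It commutes with $\Gamma$ and preserves great circles. By the fundamental theorem of projective geometry, $\tilde\varphi(x)=Ax/\|Ax\|$ for an invertible matrix $A$. Commutation gives $A\gamma=\lambda_\gamma\gamma A$ with $\lambda_\gamma>0$ for each $\gamma\in\Gamma$. Taking determinants gives $\lambda_\gamma=1$.

For $x\in\mathrm S^m$, consider the polyhedral cone

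$$\{y\in\mathbb R^{m+1}:\langle x-\gamma x,y\rangle\ge0\ \text{ for all }\gamma\in\Gamma\}.$$

It contains $x$ in its interior and does not contain $-x$. It therefore has a facet, which spans $(x-\gamma x)^\perp$ for some $\gamma\ne I$.

Let $y$ be a unit vector in this facet. Both $x$ and $\gamma x$ are nearest to $y$ in the orbit $\Gamma x$. The arcs from $x$ and from $\gamma x$ to $y$ have length less than $\pi$, and they project to shortest paths of $\mathcal M$ with common endpoints. Their images under $\varphi$ are again shortest paths with common endpoints, so they have equal lengths. Thus $Ay$ makes the same angle with $Ax$ as with $A\gamma x=\gamma Ax$. These two vectors have equal norms, so

$$\langle A^TA(x-\gamma x),\,y\rangle=0 .$$

As $y$ ranges over the facet, this shows that $(I-\gamma)x$ is an eigenvector of $A^TA$.

Since the action is free, $I-\gamma$ is invertible. We have shown that $\mathbb R^{m+1}$ is covered by the finitely many subspaces $(I-\gamma)^{-1}E$, where $\gamma\ne I$ and $E$ is an eigenspace of $A^TA$. One of them must be the whole space. Hence $A^TA$ is scalar, and $\varphi$ is an isometry. ∎

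*Passage to a finite set.* By Proposition 5.5, the sets $\operatorname{Iso}(\mathcal M)$ and $\mathcal B\setminus\operatorname{Iso}(\mathcal M)$ are compact. A map in the first and a map in the second differ at some point, and differing at a given point is an open condition on the pair. By compactness of the product, there is a finite set $X_0\subset\mathcal M$ on which every such pair differs. The restrictions of the two families to $X_0$ are then disjoint compact subsets of $\mathcal M^{X_0}$. Let $U_0$ and $U_1$ be disjoint open neighborhoods of them, in that order.

For each finite $X\supseteq X_0$, put

$$\mathcal C_X=\{\varphi\in\mathcal M^{\mathcal M}:\ \varphi|_X\in\mathcal B_X,\ \ \varphi|_{X_0}\notin U_0\cup U_1\}.$$

These sets are compact and satisfy $\mathcal C_{X\cup X'}\subseteq\mathcal C_X\cap\mathcal C_{X'}$. Their intersection is empty, because a map in all of them would lie in $\mathcal B$. So $\mathcal C_X=\emptyset$ for some finite $X$.

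Every element of $\mathcal B_X$ extends to some map $\mathcal M\to\mathcal M$. Its restriction to $X_0$ therefore lies in $U_0\cup U_1$. It follows that

$$U=\{\sigma\in\mathcal B_X:\sigma|_{X_0}\in U_0\}$$

is open and closed in $\mathcal B_X$. It contains the inclusion $X\subset\mathcal M$, and it contains no constant map.

*Construction of the weights.* Take $X$ as the vertex set, and define on $\mathcal M^X$

$$g(\sigma)=\sum_{\substack{x,y,z\in X\\ [x,y,z]}}\big(d(\sigma_x,\sigma_z)-d(\sigma_x,\sigma_y)-d(\sigma_y,\sigma_z)\big),\qquad f(\sigma)=-\sum_{x,y\in X}d(\sigma_x,\sigma_y).$$

By the triangle inequality, $g\le0$, with equality exactly on $\mathcal B_X$. The maximizers of $f$ on $\mathcal B_X$ are the constant maps. So $U$ is a trap for $f|_{\mathcal B_X}$, and by Lemma 2.5 the function $g+\varepsilon f$ has a trap for small $\varepsilon>0$.

This function has the form $F_\omega$. Adding vertices with zero weights preserves the existence of a trap, and so does a small perturbation of all the weights. ∎

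*Proof of Corollary 3.4.* By Theorem 3.1, statement 1 implies statements 2 and 4. Statement 2 implies statement 3, since Assumption 1 holds on a dense set. If statement 1 fails, Theorem 3.3 contradicts both 3 and 4. ∎

### 5.4. Proof of Theorem 4.3 (Rotation Groups)

Put $k=\lfloor r/2\rfloor$. After scaling the metric, $d(R,R')=\|\theta\|$, where $\theta\in[0,\pi]^k$ lists the rotation angles of $R^TR'$. For a subspace $P$, let $J_P$ be the orthogonal map equal to $-I$ on $P$ and to $I$ on $P^\perp$.

We maximize several nonnegative combinations of distances in succession, each over the maximizers of the previous ones. We then show that a single distance has a trap on the final set. Repeated use of Lemma 2.5 gives nonnegative weights with a trap. Adding vertices and perturbing gives an open set of positive weights.

*Odd $r$.* Use a vertex $0$, vertices $e_1,\dots,e_r$, and vertices $p_i^+,p_i^-,h_i$ for $i=1,2,3$. This makes $r+10$ vertices. The indices $i+1$ and $i+2$ are taken modulo $3$ within $\{1,2,3\}$.

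First maximize the sum of the distances to vertex $0$. Every other vertex then sits at $-\sigma_0J_\ell$ for some line $\ell\subset\mathbb R^r$, and we identify it with this line. The distance between two such vertices is twice the angle between their lines. It is largest when the lines are orthogonal.

Next maximize the sum of the distances over the following pairs:

- all pairs among $e_1,\dots,e_r$;
- each of $p_i^\pm,h_i$ with each of $e_4,\dots,e_r$;
- all pairs among $e_i,p_i^+,p_i^-$;
- $h_i$ with each of $p_i^-,p_{i+1}^+,p_{i+2}^+$.

All these pairs can be orthogonal at once, as shown by

$$p_i^+=h_i=e_{i+1},\qquad p_i^-=e_{i+2}.\tag{5.3}$$

So the set $Z$ of maximizers consists of the configurations in which all listed pairs are orthogonal.

Let $U$ be the open subset of $Z$ on which no $p_i^+$ equals $e_{i+1}$ or $e_{i+2}$. Choose unit vectors along the lines $e_j$, and denote them by the same letters. On $U$, the lines $p_i^+$ and $p_i^-$ are spanned by $e_{i+1}+a_ie_{i+2}$ and $e_{i+1}-a_i^{-1}e_{i+2}$, for some $a_i\ne0$.

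The three vectors $e_{i+1}+t_ie_{i+2}$, $i=1,2,3$, have determinant $1+t_1t_2t_3$. Hence the line $h_i$ exists exactly when $a_i=a_{i+1}a_{i+2}$. These equations have the solution $(1,1,1)$, and they force $|a_i|=1$ for all $i$.

Thus $U$ is nonempty, and it is the subset of $Z$ on which each $p_i^+$ makes the angle $\pi/4$ with $e_{i+2}$. In particular, it is closed. The distance between the vertices $p_1^+$ and $e_3$ is $\pi/2$ on $U$, and it is $\pi$ at (5.3). So $U$ is a trap for this distance on $Z$.

*Even $r=2k$.* For $\theta\in[0,\pi]^k$, the Cauchy–Schwarz inequality gives

$$\|\theta\|+\sqrt{k-1}\,\|\pi\mathbf 1-\theta\|\le\sqrt k\,\big(\|\theta\|^2+\|\pi\mathbf 1-\theta\|^2\big)^{1/2}\le k\pi .\tag{5.4}$$

Equality holds throughout exactly when one angle is $\pi$ and the others vanish.

Use the $k+6$ vertices $0,0',P_1,\dots,P_k,Q_1,\dots,Q_4$, and maximize in four stages.

1. Maximize $d(\sigma_0,\sigma_{0'})$. This forces $\sigma_{0'}=-\sigma_0$.

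2. Maximize the sum of $d(\sigma_0,\sigma_v)+\sqrt{k-1}\,d(\sigma_{0'},\sigma_v)$ over the remaining vertices $v$. By (5.4), each of them sits at $\sigma_0J_P$ for a plane $P$, and we identify it with this plane. The product $J_PJ_Q$ has at most two nonzero rotation angles. So the distance between two planes is at most $\sqrt2\pi$, with equality exactly when they are orthogonal.

3. Maximize the sum of the distances over all pairs $P_iP_j$, all pairs $Q_iP_j$ with $j\ge3$, and the pair $Q_1Q_2$. All these pairs become orthogonal. In particular, every $Q_i$ lies in $P_1\oplus P_2=Q_1\oplus Q_2$.

4. Maximize
$$\sum_{i=1}^4\big(d(Q_i,P_1)+d(Q_i,P_2)\big)+\sum_{i=3}^4\big(d(Q_i,Q_1)+d(Q_i,Q_2)\big).$$

To evaluate the last stage, let $P\perp P'$ and $Q\subset P\oplus P'$ be planes. On $P\oplus P'$ we have $J_{P'}=-J_P$. So (5.4) with $k=2$ gives $d(Q,P)+d(Q,P')\le2\pi$. Equality holds exactly when $J_PJ_Q$ has the angles $0$ and $\pi$ on this space. Equivalently, $Q$ is spanned by a line of $P$ and a line of $P'$.

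All six terms can be maximal at once. In that case there are orthonormal vectors $e_1,\dots,e_4$ with

$$P_1=\operatorname{span}(e_1,e_2),\quad P_2=\operatorname{span}(e_3,e_4),\quad Q_1=\operatorname{span}(e_1,e_3),\quad Q_2=\operatorname{span}(e_2,e_4).$$

The planes $Q_3$ and $Q_4$ are invariant under both $J_{P_1}$ and $J_{Q_1}$, so they are coordinate planes. Each is $\operatorname{span}(e_1,e_4)$ or $\operatorname{span}(e_2,e_3)$, and all four choices are maximizers.

On the final set, $d(Q_3,Q_4)$ thus takes exactly the two values $0$ and $\sqrt2\pi$. The set where it vanishes is a trap. ∎

## 6. Discussion and Final Remarks

We have shown that the choice of manifold decides whether the distance relaxation of MAX-CUT has spurious local maxima. For generic real weights, round spheres are the only closed manifolds that avoid them. On a sphere, the dimension is irrelevant to this property. In the presence of ties, passing from the circle to $\mathrm S^2$ raises the worst ratio from $0$ to $1/2$, and higher dimensions bring no further gain.

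Two questions remain open. First, the proof of Theorem 3.3 needs negative weights to enforce equality in the triangle inequality. We have removed them for rotation groups, but we do not know whether nonnegative weights alone characterize the round sphere.

Second, the number of vertices in Theorem 3.3 comes from a compactness argument. A bound in terms of the curvature and the injectivity radius, together with the distance from a round metric, would show how large a graph must be to detect the geometry of $\mathcal M$.

## Appendix A. Proof of Lemma 2.5

Assume $\max g=0$ and put $f_\varepsilon=f+g/\varepsilon$. For every compact $C\subseteq K$,

$$\lim_{\varepsilon\downarrow0}\max_Cf_\varepsilon=\max_{C\cap Z}f .\tag{A.1}$$

Indeed, $f_\varepsilon\le f$ with equality on $Z$. If the maxima on the left stay bounded below, then $g$ tends to zero along the maximizers, so their limit points lie in $C\cap Z$.

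Let $U_0$ be a trap for $f|_Z$, and let $a$ be the maximum of $f$ on its closure. Choose $c<a$ larger than every value of $f$ on the boundary of $U_0$ in $Z$. The sets

$$C_0=\{z\in U_0:f(z)\ge c\},\qquad C_1=\{z\in Z\setminus U_0:f(z)\ge c\}$$

are compact and disjoint. Choose an open set $U\subset K$ with $C_0\subset U$ and $\overline U\cap C_1=\emptyset$. Then

$$\max_{\partial U\cap Z}f<c<a=\max_{\overline U\cap Z}f<\max_Zf .$$

Apply (A.1) to $\partial U$, $\overline U$ and $K$. For small $\varepsilon$, the set $U$ is a trap for $f_\varepsilon$, and hence for $g+\varepsilon f$. ∎

## Appendix B. Proof of Lemma 5.3

Fix $p\in\mathcal M$. Let $\Omega$ be a strongly convex open ball around $p$, of radius less than $\min\{\delta,i(\mathcal M)\}/4$. We claim that there are a finite set $P\subset\Omega$ and a neighborhood $O$ of $p$ such that every convex subset of $\Omega$ containing $P$ contains $O$.

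Choose $p_1,\dots,p_m\in\Omega$ so that the vectors $\log_pp_j$ form a basis. For $t\in\mathbb R^m$ near $0$, put

$$h_0=p,\qquad h_j=\exp_{h_{j-1}}\big(t_j\log_{h_{j-1}}p_j\big).$$

The partial derivatives of $t\mapsto h_m$ at $0$ are the vectors $\log_pp_j$. So this map sends a small cube $(0,\varepsilon)^m$ onto a nonempty open set $O_1$. Every convex subset of $\Omega$ containing $p,p_1,\dots,p_m$ contains $O_1$.

Take $q\in O_1$ and put $z=\exp_p(-\log_pq)\in\Omega$. The continuous map $y\mapsto\exp_z(2\log_zy)$ sends $p$ to $q$. It therefore sends a small neighborhood $O$ of $p$ into $O_1$. Each point of $O$ is the midpoint of the shortest path from $z$ to a point of $O_1$. This proves the claim with $P=\{p,p_1,\dots,p_m,z\}$.

For $\varphi\in\mathcal B$, the set $\{y\in\Omega:\varphi(y)\in\Omega\}$ is convex. Hence the open condition $\varphi(P)\subset\Omega$, which the identity satisfies, implies $d(\varphi(y),y)<\delta/2$ on $O$. Finitely many sets $O$ cover $\mathcal M$. The corresponding conditions define the required neighborhood. ∎

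## Appendix C. Proof of Lemma 5.4

*Monotonicity.* Fix $p\in\mathcal M$ and a chart around it. We claim that, on a small coordinate ball $W_p$ centered at $p$, every $\varphi\in\mathcal B$ with $\Delta(\varphi)$ small enough is $\tfrac12$-monotone.

Otherwise there are $\varphi_k\in\mathcal B$ with $\Delta(\varphi_k)\to0$, and points $a_k,b_k\to p$ that violate the inequality. In particular, $a_k\ne b_k$ and $\varphi_k(a_k)\ne\varphi_k(b_k)$. Let $v_k$ be the unit vector at $a_k$ pointing to $b_k$. Put $\rho=i(\mathcal M)/2$ and $c_k=\exp_{a_k}(\rho v_k)$. After passing to a subsequence, $v_k\to v$.

For large $k$ we have $[a_k,b_k,c_k]$. So $\varphi_k(b_k)$ lies on the shortest path from $\varphi_k(a_k)$ to $\varphi_k(c_k)$. The endpoints of this path tend to $p$ and $\exp_p(\rho v)$, so its initial direction tends to $v$. In coordinates, we conclude that

$$\frac{b_k-a_k}{d(a_k,b_k)}\to v,\qquad\frac{\varphi_k(b_k)-\varphi_k(a_k)}{d(\varphi_k(a_k),\varphi_k(b_k))}\to v .$$

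The angle between these vectors tends to zero, a contradiction.

*Continuity and injectivity.* Cover $\mathcal M$ by finitely many balls $\tfrac14W_p$. Choose $\delta$ so small that $\Delta(\varphi)<\delta$ makes $\varphi$ nonconstant and $\tfrac12$-monotone on each corresponding $W_p$. Require also that any two points at distance less than $2\delta$ lie in a common ball of the cover.

By Theorem 2.3, $\varphi$ is continuous and injective on each ball of the cover. Two points with the same image are at distance less than $2\delta$, so $\varphi$ is injective on $\mathcal M$. By invariance of domain, it is a homeomorphism of $\mathcal M$. Moreover, it has an invertible differential at every point of a dense set $G$.

*Smoothness.* We recover $\varphi$ near any point from the directions in which it is seen from two points of $G$. For $0<d(c,y)<i(\mathcal M)$, let

$$u_c(y)=\frac{\log_cy}{d(c,y)} .$$

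This map is smooth in $y$. The kernel of its differential is the tangent line at $y$ of the geodesic from $c$.

Fix $x\in\mathcal M$. Since $\varphi(G)$ is dense and $m\ge2$, we can choose $c,c'\in G$ close to $x$ such that the directions from $\varphi(x)$ to $\varphi(c)$ and $\varphi(c')$ are linearly independent. The directions from $x$ to $c$ and $c'$ are then independent too, because $\varphi$ preserves shortest paths. Hence

$$\Psi=(u_c,u_{c'})\qquad\text{and}\qquad\Psi'=(u_{\varphi(c)},u_{\varphi(c')})$$

are embeddings near $x$ and near $\varphi(x)$, respectively.

For $y$ near $x$, the map $\varphi$ sends the shortest path from $c$ to $y$ onto the shortest path from $\varphi(c)$ to $\varphi(y)$. Differentiating at $c$ gives

$$u_{\varphi(c)}(\varphi(y))=\frac{D\varphi(c)\,u_c(y)}{\|D\varphi(c)\,u_c(y)\|},$$

and the same holds for $c'$. Thus $\Psi'\circ\varphi=\Lambda\circ\Psi$ near $x$, where $\Lambda$ is a diffeomorphism between products of unit spheres. It follows that $\varphi$ is smooth near $x$ and has an invertible differential there.

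So $\varphi$ is a diffeomorphism. It preserves shortest paths, and it is therefore projective. ∎
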